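# Pooling versus resolution in simultaneous off-the-grid learning: the optimal mixed norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ noisy mixtures of the same $s$ features from the low-pass dictionary in dimension $T$. The Group-Nonlinear-Lasso of Butucea, Delmas, Dutfoy and Hardy estimates them with an $(\ell_1,\ell_p)$-penalty. For separated features, we show that its worst-case prediction risk under the best tuning has exact order $(\sigma^2s/T)(\min(q,L)+Ln^{-2/q})$, uniformly in $p\in[1,2]$. Here $q$ is the conjugate exponent and $L=\log(T/s)$. We then allow clusters of $m$ same-sign features at spacing $\delta$, whose log-amplitude ratios vary by at most $h$ across the signals. The rate is unchanged when $q$ exceeds a constant times $\Gamma=\min(h,h^2)/\delta^{2m-2}$. When $q$ is below another constant times $\Gamma$, no tuning does appreciably better than returning the data. An exponent strictly between $1$ and $2$ can therefore beat both endpoints by unbounded factors. Finally, no other smooth norm on the amplitudes achieves a better trade-off, up to constants in $\Gamma$ and in the risk. Smoothness is not needed when $nsL\le T$.

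**Keywords:** continuous dictionary; group-nonlinear-lasso; interpolating certificates; lower bounds; multi-task learning; super-resolution.

## 1. Introduction

A mixed-norm penalty lets several signals pool their evidence about a common feature. This gain comes from the curvature of the norm placed on the amplitudes. The same curvature rewards merging two neighbouring features whose amplitudes are not proportional. Both effects matter in spectroscopy, where many spectra share positive peaks that overlap. We quantify the two effects and find the norms that balance them best.

### 1.1. Model and method

Let $T$ be odd. Let $H_T$ be the space of real trigonometric polynomials of period $T$ with frequencies in $[-\pi,\pi]$, identified with Euclidean $\mathbb R^T$ by evaluation at $1,\dots,T$. The low-pass dictionary consists of the unit vectors
$$\phi(\theta)(t)=\frac1T\sum_{|k|\le (T-1)/2}e^{2i\pi k(t-\theta)/T},\qquad \theta\in\mathbb R/T\mathbb Z .$$
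For $n\ge2$ we observe
$$Y=F^\star+\sigma W\quad\text{in }H_T^n,\qquad F^\star=\sum_k B_k\,\phi(\theta_k).\tag{1}$$
The sum has at most $s$ terms, $B_k\in\mathbb R^n\setminus\{0\}$, and $W$ has $nT$ independent standard Gaussian entries.

Given a norm $N$ on $\mathbb R^n$, an integer $K$ and $\kappa>0$, set $\hat F_\kappa=\sum_k\hat B_k\phi(\hat\theta_k)$, where
$$(\hat B,\hat\theta)\in\operatorname*{argmin}_{B',\theta'}\ \frac1{2n}\Big\|Y-\sum_{k=1}^K B'_k\phi(\theta'_k)\Big\|^2+\kappa\sum_{k=1}^K N(B'_k).\tag{2}$$
For $N=\ell_p$, this is the Group-Nonlinear-Lasso of Butucea, Delmas, Dutfoy and Hardy [2], with the counting measure on the signals. We write $1/p+1/q=1$.

### 1.2. Previous work

Fast prediction rates for one signal with separated features are proved in [23] and [1], building on the certificates of [3]. The paper [2] treats several signals. For Gaussian noise, it obtains upper bounds of order
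$$\frac{\sigma^2s}T\Big(1+\frac{\log T}n\Big)\quad(p=2),\qquad\qquad \frac{\sigma^2s\log T}T\quad(p=1),$$
and on this basis prefers $p=2$ when the features are shared. It gives no explicit rate for $1<p<2$ and no lower bound for its estimators.

For finite dictionaries, [12] proves the optimality of the Group-Lasso rate and a lower bound for the Lasso. General exponents are studied in [11], and experimentally in [24]. Block penalties can hurt when the supports overlap only partly [13]. In our examples of failure, every signal contains every feature.

A single positive measure can be recovered without separation [4, 19]. Opposite signs require separation, as Bernstein's inequality shows [5, 22]; see also [7]. Joint recovery with $p=2$ under separation is studied in [6, 10].

The closest work to our question is that of Golbabaee and Poon [8]. They combine the $\ell_1$ and $\ell_2$ norms for non-negative amplitudes. They observe numerically that their certificate degenerates for close features, and that its validity depends on the weight of the $\ell_2$ part. We know of no earlier result giving the resolution as a function of $p$, or bounding the trade-off over all norms.

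### 1.3. Contributions

We first find the exact rate of (2) for every $p\in[1,2]$. The two bounds of [2] turn out to be sharp for this dictionary, once $\log T$ is replaced by $\log(T/s)$.

We then determine, up to constants, how far the separation can be reduced for same-sign features. For clusters of size $m$ and a fixed range of amplitude ratios, the critical spacing has order $(p-1)^{1/(2m-2)}$. Above it, clusters cost only a constant factor. Below it, the estimator is no better than the raw data.

Our last result is a lower bound over general norms $N$. It shows that the family $(\ell_p)_{1\le p\le2}$ already contains an essentially optimal choice, which in general is neither $p=1$ nor $p=2$.

### 1.4. An intermediate exponent vs. the two endpoints

Take $n=\lfloor\sqrt T\rfloor$ signals with two positive peaks that may be as close as $1/15$. Let the ratio of the two heights vary by a factor of at most $e$ across the signals. Theorem 3.1, with $s=m=2$, $h=1$ and $\delta=1/15$, gives the following worst-case risks under the best tuning, as $T\to\infty$.

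| Exponent | Risk per entry |
|---|---|
| $p=2$ | $(1-o(1))\,\sigma^2$ |
| $p=1$ | of order $\sigma^2\log T/T$ |
| a fixed $p>1$ close enough to $1$ | of order $\sigma^2/T$ |

### 1.5. Organization of the paper and notation

Section 2 defines the class of mixtures and Section 3 states the results. Certificates are studied in Section 4. Sections 5 and 6 prove the two theorems.

Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the cluster size $m$. We write $\odot$ for the coordinatewise product, $d$ for Euclidean distance and $N^*$ for the dual norm of $N$. The vector $g$ is standard Gaussian in $\mathbb R^n$. All trigonometric polynomials have period $T$.

## 2. Assumptions on the model

### 2.1. The dictionary

We regard $P\in H_T^n$ as an $\mathbb R^n$-valued trigonometric polynomial. Then
$$\langle P,x\phi(\theta)\rangle=\langle P(\theta),x\rangle,\qquad \|P\|^2=\sum_{t=1}^T\|P(t)\|_2^2=\int_0^T\|P(\theta)\|_2^2\,\mathrm d\theta .$$
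The features $\phi(1),\dots,\phi(T)$ are orthonormal. Any $T$ distinct features are linearly independent, because a non-zero element of $H_T$ has at most $T-1$ zeros. Bernstein's inequality states that $\|f'\|_\infty\le\pi\|f\|_\infty$ for $f\in H_T$.

The Riemannian distance used in [2] is here $\pi\sqrt{(1-T^{-2})/3}$ times the usual distance on $\mathbb R/T\mathbb Z$, so we work with the latter.

### 2.2. The mixtures

Fix $m\ge1$. Let $\Delta\ge51$ be the integer, depending only on $m$, that is chosen in Section 4.2. Throughout,
$$m\le s\le T/\Delta,\qquad 0<\delta\le 1/(5m),\qquad h>0 .$$

**Assumption 2.1 (Clusters).** The parameters $\theta_k$ can be partitioned into clusters $\mathcal Q_1,\dots,\mathcal Q_J$. Each has at most $m$ points and lies in an arc of length $1$. Distinct points of a cluster are at distance at least $\delta$. Points of different clusters are at distance at least $\Delta$.

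**Assumption 2.2 (Contrast).** If $\theta_k$ and $\theta_l$ are in the same cluster, then $B_l=B_k\odot r$ for some $r\in(0,\infty)^n$ with $\max r/\min r\le e^h$.

Thus, in each signal, the amplitudes of a cluster have a common sign. The overall sizes of the vectors $B_k$ are unrestricted.

Let $\mathcal F$ be the set of mixtures of at most $s$ features satisfying both assumptions. For $m=1$, it consists of all $\Delta$-separated mixtures with arbitrary amplitudes. Set
$$\mathfrak h=h\wedge h^2,\qquad \Gamma=\begin{cases}\mathfrak h\,\delta^{2-2m}&\text{if } m\ge2,\\ 0&\text{if } m=1.\end{cases}$$

## 3. Main results

For $K>nT$, define the worst-case oracle risk
$$\mathcal R(N)=\sup_{F^\star\in\mathcal F}\ \mathbb E\Big[\inf_{\kappa>0}\frac1{nT}\|\hat F_\kappa-F^\star\|^2\Big].$$
The infimum is inside the expectation, so a lower bound on $\mathcal R(N)$ applies to every data-driven tuning. Letting $\kappa\to0$ gives $\mathcal R(N)\le\sigma^2$. Put
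$$L=\log(T/s),\qquad \psi(q)=(q\wedge L)+L\,n^{-2/q},\qquad q\in[2,\infty].$$
The function $\psi$ increases from $\psi(2)=2+L/n$ to $\psi(\infty)=2L$.

### 3.1. The risk for every exponent

**Theorem 3.1.** *There are constants $\mathcal C_1,\mathcal C_2$, depending only on $m$, such that the following holds for all $p\in[1,2]$.*

*(i) **Upper bound.** Assume $q\ge \mathcal C_1\Gamma$. Take any $K\ge s$ and*
$$\kappa=\mathcal C_2\,\frac\sigma n\Big(\sqrt{q\wedge L}\;n^{1/q}+\sqrt L\Big).$$
*For every $F^\star\in\mathcal F$ and $v>0$, with probability at least $1-e^{-v}$,*
$$\frac1{nT}\|\hat F_\kappa-F^\star\|^2\lesssim\frac{\sigma^2}T\Big(s\,\psi(q)+\frac vn\Big).$$
*In particular, $\mathcal R(\ell_p)\lesssim\sigma^2s\,\psi(q)/T$.*

*(ii) **Matching lower bound.** In all cases, $\mathcal R(\ell_p)\gtrsim\sigma^2s\,\psi(q)/T$.*

*(iii) **Breakdown.** If $q\le10^{2-2m}\,\Gamma$, then $\mathcal R(\ell_p)\ge\sigma^2(1-m/T)$.*

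### 3.2. A lower bound for general norms

Call $N$ *admissible* if it is differentiable away from the origin, or if $nsL\le T$. In the second case every norm is admissible, including the sparse-group norm of [8]. No symmetry or monotonicity is required.

**Theorem 3.2.** *Let $q_\star=2\vee\big(\Gamma/(384\,\pi^{2m-2})\big)$. Every admissible norm satisfies*
$$\mathcal R(N)\gtrsim\frac{\sigma^2s}T\,\psi(q_\star).$$

Theorem 3.1 (i) with $q=2\vee\mathcal C_1\Gamma$ gives the same expression, apart from the constant in front of $\Gamma$.

**Corollary 3.3.** *Let $q=2\vee\mathcal C_1\Gamma$, and let $p$ be its conjugate. If $n\ge L^{q/2}$ or $\Gamma\ge L$, then*
$$\inf_{N\text{ admissible}}\mathcal R(N)\asymp\mathcal R(\ell_p)\asymp\frac{\sigma^2s}T\,\min\big(1\vee\Gamma,\ L\big).$$

*Proof.* Under either condition, $\psi(q)\lesssim(1\vee\Gamma)\wedge L\lesssim\psi(q_\star)$. Since $p>1$, the norm $\ell_p$ is admissible. Apply the two theorems. ∎

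**Remark 3.4 (Comparison to separate estimation).** For large $K$, the choice $p=1$ estimates each signal separately. If $m\ge2$ and $h\ge L$, Corollary 3.3 shows that no admissible norm improves on its rate. This holds even at constant spacing, and however many signals there are.

**Remark 3.5 (On the choice of $\kappa$).** The proof of (i) also works with $\log T$ in place of $L$, both in $\kappa$ and in $\psi$. The tuning then does not depend on $s$.

**Remark 3.6 (Scope of the lower bounds).** All the lower bounds use non-negative amplitudes, in the limit of large signal-to-noise ratio. They concern the estimators (2) with $K>nT$, and they are not minimax bounds over all estimators. When $K$ is close to $s$, the constraint on the number of features itself regularizes, and we claim only the upper bound.

## 4. Certificates

### 4.1. Definition and a necessary condition

For $F,P\in H_T^n$, define the mutually dual norms
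$$\|F\|_N=\min\Big\{\sum_kN(B'_k):F=\sum_kB'_k\phi(\theta'_k)\Big\},\qquad \|P\|_N^*=\sup_\theta N^*(P(\theta)).$$
By Carathéodory's theorem, the minimum is attained with at most $nT+1$ terms.

A *certificate* for the mixture $F=\sum_kB_k\phi(\theta_k)$ is an element $P\in H_T^n$ such that
$$\|P\|_N^*\le1\qquad\text{and}\qquad\langle P(\theta_k),B_k\rangle=N(B_k)\quad\text{for all }k.$$
By duality, a certificate exists if and only if $\|F\|_N=\sum_kN(B_k)$.

Let $m\ge2$, and let $x,x'\in(0,\infty)^n$ be related as in Assumption 2.2. The mixture
$$F_{x,x'}=x\sum_{k=1}^{m-1}\phi(k\delta)+x'\phi(m\delta)$$
belongs to $\mathcal F$. Put $\varepsilon=\frac12(\pi\delta)^{2m-2}$, so that $\varepsilon\le\frac12$.

**Lemma 4.1.** *If $F_{x,x'}$ has a certificate and $N$ is differentiable at $x'$, then*
$$\langle\nabla N(x'),x\rangle\ge(1-\varepsilon)N(x).$$

*Proof.* Let $P$ be a certificate. Then $P(m\delta)$ is a subgradient of $N$ at $x'$, so it equals $\nabla N(x')$.

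The function $G(\theta)=1-\langle P(\theta),x\rangle/N(x)$ takes values in $[0,2]$ and vanishes at $\delta,\dots,(m-1)\delta$. These zeros are therefore at least double. Bernstein's inequality gives $|G^{(2m-2)}|\le\pi^{2m-2}$. By the remainder formula for Hermite interpolation,
$$G(m\delta)\le\frac{\pi^{2m-2}}{(2m-2)!}\,\big((m-1)!\big)^2\delta^{2m-2}\le\varepsilon. \qquad ∎$$

### 4.2. Construction of the certificates

In this subsection $N=\ell_p$. We first show that the order $\delta^{2m-2}$ in Lemma 4.1 is also sufficient, for an arbitrary cluster. The construction uses the integral representation behind the operator convexity of $x^p$ for $1\le p\le2$. Its variational form goes back to Pusz and Woronowicz [16] and Kosaki [9].

**Proposition 4.2 (One cluster).** *There is a constant $\mathcal C_1$ such that, if $q\ge\mathcal C_1\Gamma$, every mixture in $\mathcal F$ consisting of one cluster has a certificate $\eta$ with frequencies in $[-1,1]$.*

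*Proof.* If $m=1$ or $p=1$, a constant polynomial works. The case $p=2$ follows from the case $p<2$ by letting $p\uparrow2$ and extracting a convergent subsequence of certificates. So assume $m\ge2$ and $1<p<2$.

The vectors $B_k$ have a common sign pattern. After deleting zero coordinates and changing signs, we may take them positive. Let $\rho_k=B_k/\|B_k\|_p$. Two such vectors have the same norm, so their coordinate ratios cannot all be above $1$ or all below $1$. Assumption 2.2 then gives $\rho_k(z)/\rho_l(z)\le e^h$ for all $k,l,z$.

*Step 1: interpolation.* Since $T\ge51m$, we can choose $\gamma\in(2\pi/T)\mathbb Z\cap[1/(8m),1/(4m)]$. The polynomials
$$l_k(\theta)=\prod_{i\ne k}\frac{\sin\gamma(\theta-\theta_i)}{\sin\gamma(\theta_k-\theta_i)}$$
have frequencies in $[-1/4,1/4]$. They satisfy
$$l_k(\theta_i)=\mathbf 1_{\{i=k\}},\qquad \sum_k|l_k|\le\Lambda:=m(16m/\delta)^{m-1}.$$

Let $\mu(\mathrm du)=\pi^{-1}\sin(\pi(p-1))\,u^{p-2}\,\mathrm du$ on $(0,\infty)$, so that $x^{p-1}=\int\frac x{x+u}\,\mu(\mathrm du)$ for $x\ge0$.

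Fix a coordinate $z$ and omit it from the notation. Let $\rho_+$ and $\rho_-$ be the largest and smallest of the $\rho_k$. Put $y_k(u)=\rho_k/(\rho_k+u)$, and define $y_\pm$ in the same way from $\rho_\pm$. Set
$$y(\theta,u)=y_+(u)+\sum_k\big(y_k(u)-y_+(u)\big)\,l_k(\theta),$$
$$\alpha(\theta)=\int(2y-y^2)\,\mathrm d\mu,\qquad\beta(\theta)=\int u\,y^2\,\mathrm d\mu .$$
The integrals converge because $|y|\le(1+\Lambda)y_+$ and $uy_+\le\rho_+$. They define polynomials with frequencies in $[-1/2,1/2]$. For all $x\ge0$,
$$x^p-x\alpha(\theta)+\beta(\theta)=\int(x+u)\Big(\frac x{x+u}-y(\theta,u)\Big)^2\mu(\mathrm du)\ge0.\tag{3}$$
At $\theta=\theta_k$, this function of $x$ vanishes at $\rho_k>0$, and so does its derivative. Therefore
$$\alpha(\theta_k)=p\rho_k^{p-1},\qquad\beta(\theta_k)=(p-1)\rho_k^p.\tag{4}$$
By the same argument, replacing $y$ by $y_+$ in the two integrals gives $p\rho_+^{p-1}$ and $(p-1)\rho_+^p$.

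*Step 2: bounds for all $\theta$.* Let $D=y_+-y_-$. Since $\rho_-\ge e^{-h}\rho_+$,
$$|y-y_+|\le\Lambda D,\qquad D\le(h\wedge1)\,y_+,\qquad\int D\,\mathrm d\mu=\rho_+^{p-1}-\rho_-^{p-1}\le(p-1)h\,\rho_+^{p-1}.$$
Expand around $y_+$, and use $y_+\le1$ and $uy_+\le\rho_+$. With $\zeta=(p-1)(2\Lambda h+\Lambda^2\mathfrak h)$, we obtain
$$|\alpha(\theta)-p\rho_+^{p-1}|\le\zeta\rho_+^{p-1},\qquad|\beta(\theta)-(p-1)\rho_+^p|\le\zeta\rho_+^p.\tag{5}$$
Let $\zeta_0=(p-1)\Lambda^2\mathfrak h$. Since $p-1\le2/q$, we have $\zeta_0\le2m^2(16m)^{2m-2}\Gamma/q$. Choose $\mathcal C_1$ so that $\zeta_0\le(6m)^{-2}$. Considering $h\le1$ and $h>1$ separately shows that $(p-1)\Lambda h\le\sqrt{\zeta_0}$. Hence $\zeta\le3\sqrt{\zeta_0}\le1/(2m)$.

*Step 3: normalization.* Restore the index $z$ and put
$$G(\theta)=\frac1p\Big(1+\sum_z\beta_z(\theta)\Big).$$
By (4), $G(\theta_k)=1$. By (5), $\alpha_z\ge0$. Since $\sum_z\rho_+(z)^p\le m$, (5) also gives $|G(\theta)-G(\theta_1)|\le2m\zeta/p\le1$. Thus $0\le G\le2$.

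Summing (3) over $z$ shows that $\langle x,\alpha(\theta)\rangle\le pG(\theta)$ whenever $x\ge0$ and $\|x\|_p=1$. So $\|\alpha(\theta)\|_q\le pG(\theta)$. Define
$$\eta=(2-G)\,\alpha/p .$$
Then $\|\eta(\theta)\|_q\le G(2-G)\le1$, and $\eta(\theta_k)=\rho_k^{p-1}$. Its frequencies lie in $[-1,1]$. ∎

To join the clusters we need cut-off functions whose size does not depend on $\delta$.

**Lemma 4.3.** *There are an integer $A\ge1$ and a number $\Delta_0\ge1$, depending only on $m$, with the following property. If $0<b\le1$ and $b\Delta\ge\Delta_0$, there are complex trigonometric polynomials $f_1,\dots,f_J$, with frequencies in $[-b,0]$, such that*
$$f_j=\mathbf 1_{\{i=j\}}\ \text{ on }\mathcal Q_i,\qquad\sum_j|f_j|\le A,\qquad\int_0^T\sum_j|f_j|\le AJ/b .$$

*Proof.* Fix a smooth probability density $\varrho$ supported in $[-1,0]$, and let $k(u)=\int e^{i\omega u}\varrho(\omega)\,\mathrm d\omega$. This is a Schwartz function, and $\operatorname{Re}k\ge\cos1$ on $[-1,1]$.

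Lift each cluster to an interval of $\mathbb R$ and pick $x_j\in\mathcal Q_j$. Let $I_j$ denote Lagrange interpolation on $b(\mathcal Q_j-x_j)\subset[-1,1]$. By Newton's formula, the coefficients of $I_jf$ are $\lesssim\|f\|_{C^{m-1}([-1,1])}$, whatever the spacing of the nodes.

Consider families $a=(a_j)$ of complex algebraic polynomials with $\deg a_j<|\mathcal Q_j|$, normed by their largest coefficient. By Poisson summation,
$$f_a(\theta)=\sum_j\sum_{l\in\mathbb Z}(a_jk)\big(b(\theta-x_j+lT)\big)$$
is a trigonometric polynomial with frequencies in $[-b,0]$. Given $v\in\mathbb C^J$, the conditions $f_a=v_j$ on $\mathcal Q_j$ read $a_j+(\mathcal Sa)_j=v_j\,I_j(1/k)$, where
$$(\mathcal Sa)_j=I_j\Big[\frac1k\sum_{(i,l)\ne(j,0)}(a_ik)\big(\,\cdot+b(x_j-x_i+lT)\big)\Big].$$
The function $a_ik$ and its first $m-1$ derivatives are $\lesssim\|a\|(1+|u|)^{-2}$. The points $b(x_i-lT)$ are $b\Delta$-separated. Thus $\|\mathcal S\|\lesssim(b\Delta)^{-2}$, and $\|\mathcal S\|\le1/2$ if $\Delta_0$ is large enough.

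The system then has a solution $a$, linear in $v$, with $\|a\|\lesssim\|v\|_\infty$. Let $f_j$ correspond to the $j$-th basis vector. Choosing for each $\theta$ suitable $v_j$ of modulus one gives
$$\sum_j|f_j(\theta)|\lesssim\sum_{j,l}\big(1+b|\theta-x_j+lT|\big)^{-2}.$$
The last sum is at most $4$, and its integral over a period is $2J/b$. ∎

We now fix $b=1/(A^2+2)$ and an integer $\Delta\ge51\vee(\Delta_0/b)$.

**Proposition 4.4 (Certificates close to a given polynomial).** *Assume $q\ge\mathcal C_1\Gamma$. There is a constant $c_0>0$ with the following property. For every $F\in\mathcal F$ and every $U\in H_T^n$ with $\sup_\theta\|U(\theta)\|_q\le1$, the mixture $F$ has a certificate $P$ such that*
$$\|P-c_0U\|^2\lesssim s\,n^{1-2/q}.$$

*Proof.* Let $\eta_j$ be the certificate of the $j$-th cluster given by Proposition 4.2. Put
$$S=\sum_j|f_j|^2\le A^2,\qquad\chi_j=|f_j|^2\Big(1-\frac{S-1}{A^2}\Big)^{A^2},\qquad P_0=\sum_j\chi_j\eta_j .$$
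Then $\chi_j\ge0$, $\chi_j=\mathbf 1_{\{i=j\}}$ on $\mathcal Q_i$, and
$$\|P_0(\theta)\|_q\le\sum_j\chi_j\le Se^{1-S}\le1\wedge eS.$$

We next make $U$ vanish on the clusters without leaving the frequency band. As in Hardy space theory, this is done with a one-sided multiplier. Fix a real, smooth, compactly supported function $M$ that vanishes on $(-\infty,-1]$ and satisfies $M(\omega)+M(-\omega)=2$ for $|\omega|\le\pi$. Let $Z$ be obtained by multiplying the Fourier coefficients of $U$ by $M$.

Then $\operatorname{Re}Z=U$, and $Z$ has frequencies in $[-1,\pi]$. As $Z$ is the convolution of $U$ with a fixed integrable kernel, $\|Z(\theta)\|_q\le C_0$ for an absolute constant $C_0$. Let $f=\sum_jf_j$ and $w=(1-f)/(A+1)$, and define
$$P=(1-|w|^2)\,P_0+C_0^{-1}\operatorname{Re}(w^2Z).$$
The first term has frequencies in $[-2,2]$, and $w^2Z$ has frequencies in $[-1-2b,\pi]$. Hence $P\in H_T^n$. Since $|w|\le1$,
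$$\|P(\theta)\|_q\le(1-|w|^2)+|w|^2=1.$$
On $\mathcal Q_j$ we have $w=0$ and $P=\eta_j$. So $P$ is a certificate for $F$.

With $c_0=C_0^{-1}(A+1)^{-2}$,
$$P-c_0U=(1-|w|^2)P_0+c_0\operatorname{Re}\big((f^2-2f)Z\big).$$
At each point, the $\ell_q$ norm of this vector is $\lesssim\sum_j|f_j|$. We conclude using $\|\cdot\|_2\le n^{1/2-1/q}\|\cdot\|_q$ and $\int_0^T(\sum_j|f_j|)^2\le A^2J/b$. ∎

## 5. Proof of Theorem 3.1

The class $\mathcal F$ is invariant under positive scaling, so from now on $\sigma=1$.

### 5.1. The upper bound

Besides Gaussian concentration, we use two published inequalities for a standard Gaussian vector $W$.

- The Gaussian correlation inequality [18]: $\mathbb P(W\in\bigcap_iE_i)\ge\prod_i\mathbb P(W\in E_i)$ for finitely many closed symmetric convex sets $E_i$.
- Talagrand's transport inequality [21], applied to the law of $W$ conditioned on a set $E$: $\mathbb E\,d(W,E)^2\le2\log(1/\mathbb P(W\in E))$.

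Bounding the distance to a convex body through its Gaussian measure is familiar from discrepancy theory; see [17].

Let $\mathcal B=\{U\in H_T^n:\sup_\theta\|U(\theta)\|_q\le1\}$ and $r=\sqrt2\,\big(\sqrt{q\wedge L}\,n^{1/q}+\sqrt L\big)$. We claim that
$$\mathbb P(\|g\|_q\le r)\ge(1-e^{-L})^n.$$
If $q\ge L$, the event contains $\{\|g\|_\infty\le\sqrt{2L}\}$, which gives the claim. If $q<L$, then $\mathbb E\|g\|_q\le\sqrt q\,n^{1/q}$ and $\|\cdot\|_q$ is $1$-Lipschitz. By concentration, the probability is then at least $1-e^{-L}$.

By Bernstein's inequality and duality, $\sup_\theta\|W(\theta)\|_q$ is at most twice its maximum over the $4T$ points of $\frac14\mathbb Z/T\mathbb Z$. Each $W(\theta)$ has the law of $g$. The two inequalities above yield
$$\mathbb E\,d(W,2r\mathcal B)^2\le-8nT\log(1-e^{-L})\le16\,ns.\tag{6}$$

Let $2rU$ be the projection of $W$ on $2r\mathcal B$. Let $P$ be the certificate of $F^\star$ that Proposition 4.4 associates with $U$. Take $\lambda=n\kappa=2r/c_0$, which defines $\mathcal C_2$. The certificate satisfies
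$$\sum_k\|B_k\|_p=\langle P,F^\star\rangle,\qquad\sum_k\|\hat B_k\|_p\ge\langle P,\hat F_\kappa\rangle.$$
Comparing the objective in (2) at the minimizer and at the truth gives
$$\tfrac12\|\hat F_\kappa-F^\star\|^2\le\langle W-\lambda P,\hat F_\kappa-F^\star\rangle.$$
Therefore
$$\tfrac12\|\hat F_\kappa-F^\star\|\le\|W-\lambda P\|\le d(W,2r\mathcal B)+\lambda\|P-c_0U\|.$$
The square of the last term is $\lesssim r^2sn^{1-2/q}\lesssim ns\,\psi(q)$. By (6) and concentration, $d(W,2r\mathcal B)\le4\sqrt{ns}+\sqrt{2v}$ with probability at least $1-e^{-v}$. This proves (i).

### 5.2. The breakdown

From here on, $N$ is an arbitrary norm unless stated otherwise, and $K>nT$. For $F\ne0$, let
$$\operatorname{Cone}(F)=\{R\in H_T^n:\langle R,F\rangle=\|R\|_N^*\|F\|_N\}.$$
The next lemma is a version, for oracle tuning, of the small-noise formula of Oymak and Hassibi [14].

**Lemma 5.1.** *For every non-zero $F\in\mathcal F$, we have $nT\,\mathcal R(N)\ge\mathbb E\,d(W,\operatorname{Cone}(F))^2$.*

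*Proof.* Since $K>nT$, the predictor $\hat F_\kappa$ minimizes $\frac12\|Y-\cdot\|^2+n\kappa\|\cdot\|_N$. Its residual $R=Y-\hat F_\kappa$ therefore satisfies
$$\langle R,\hat F_\kappa\rangle=\|R\|_N^*\,\|\hat F_\kappa\|_N.\tag{7}$$
Fix $W$ and take $F^\star=aF$. Choose $a_j\to\infty$ and $\kappa_j$ along which the error tends to $\liminf_{a\to\infty}\inf_\kappa\|\hat F_\kappa-aF\|$. This limit is at most $\|W\|$.

The errors $\hat F_j-a_jF=W-R_j$ are bounded. Hence $\hat F_j/a_j\to F$ and, along a subsequence, $R_j\to R$. Dividing (7) by $a_j$ gives $R\in\operatorname{Cone}(F)$. The lower limit is thus at least $d(W,\operatorname{Cone}(F))$, and Fatou's lemma concludes. ∎

**Lemma 5.2.** *Suppose that some $F\in\mathcal F$ with $m$ features has no certificate. Then $nT\,\mathcal R(N)\ge T-m$. If $N$ is differentiable away from the origin, then $nT\,\mathcal R(N)\ge n(T-m)$.*

*Proof.* Take a decomposition $F=\sum_jC_j\phi(\vartheta_j)$ attaining $\|F\|_N$, with distinct $\vartheta_j$ and non-zero $C_j$. It differs from the given decomposition, because its cost is smaller. Any $T$ features are independent, so it has at least $T+1-m$ terms.

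Keep exactly $T+1-m$ of them. The map $R\mapsto(R(\vartheta_j))_j$ is then onto $(\mathbb R^n)^{T+1-m}$. Every $R\in\operatorname{Cone}(F)$ satisfies
$$\langle R(\vartheta_j),C_j\rangle/N(C_j)=\|R\|_N^*\quad\text{for all }j.$$
So the cone lies in a subspace of codimension $T-m$.

In the differentiable case, $R(\vartheta_j)=\|R\|_N^*\,\nabla N(C_j)$ for all $j$. The cone then lies in a subspace of codimension $n(T+1-m)-1\ge n(T-m)$. The mean squared distance from $W$ to a subspace is its codimension, so Lemma 5.1 gives both claims. ∎

We now prove (iii). Its hypothesis forces $m\ge2$ and $p>1$. Since $p-1\ge1/q$ and $10\delta\le1$, it also gives
$$1\wedge\big((p-1)\mathfrak h\big)\ge(10\delta)^{2m-2}.$$
Let $r=e^{-h/2}$ and $a=(n-1)^{-1/p}$. Take $x=(1,ra,\dots,ra)$ and $x'=(r,a,\dots,a)$, which satisfy Assumption 2.2. Using $1-e^{-u/2}\ge(u\wedge1)/3$, we find for $N=\ell_p$ that
$$1-\frac{\langle\nabla N(x'),x\rangle}{N(x)}=\frac{(1-r)(1-r^{p-1})}{1+r^p}\ge\frac{1\wedge((p-1)\mathfrak h)}{18}\ge\frac{(10\delta)^{2m-2}}{18}>\varepsilon .$$
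The last step uses $(10/\pi)^2>9$. By Lemma 4.1, $F_{x,x'}$ has no certificate, and Lemma 5.2 gives (iii).

### 5.3. The matching lower bound

Let $\mathbb B$ be the unit ball of $N^*$, and let $V(\lambda)=\mathbb E\,d(g,\lambda\mathbb B)^2$. The next lemma says that any tuning either shrinks the signal or leaves noise in the fit.

**Lemma 5.3.** *For all $\lambda>0$ and all non-zero $x\in\mathbb R_+^n$,*
$$nT\,\mathcal R(N)\gtrsim\min\Big(\frac{s\lambda^2N(x)^2}{\|x\|_2^2},\ T\,V(\lambda)\Big).$$

*Proof.* Let $\mathcal Q=\{\Delta,2\Delta,\dots,s\Delta\}$ and $F=x\sum_{t\in\mathcal Q}\phi(t)\in\mathcal F$. A constant polynomial is a certificate, so $\|F\|_N=sN(x)$. Put
$$a=\frac{\sqrt s\,\lambda N(x)}{\|x\|_2},\qquad Z=\frac{\langle W,F\rangle}{\|F\|},\qquad X^2=\sum_{t\in\{1,\dots,T\}\setminus\mathcal Q}d(W(t),\lambda\mathbb B)^2 .$$
Let $R\in\operatorname{Cone}(F)$. Projecting on $F$ gives $\|W-R\|\ge a\|R\|_N^*/\lambda-Z$. If $\|R\|_N^*\le\lambda$, we also have $\|W-R\|\ge X$. Hence
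$$d(W,\operatorname{Cone}(F))\ge-Z\qquad\text{and}\qquad d(W,\operatorname{Cone}(F))\ge(a-Z)\wedge X .$$

Note that $\mathbb EX^2\ge TV(\lambda)/2$. If $\mathbb EX^2\le17$, the first bound and Lemma 5.1 give $nT\,\mathcal R(N)\ge1/2$, which suffices.

Otherwise, since $X$ is a $1$-Lipschitz function of $W$, we have $\operatorname{Var}X\le1$. So $(\mathbb EX)^2\ge\mathbb EX^2-1\ge16$. By Chebyshev's inequality, the event $\{Z\le0,\ X\ge\mathbb EX/2\}$ has probability at least $1/4$. The second bound and Lemma 5.1 conclude. ∎

Let $\xi$ be a standard Brownian motion and $M_u=e^{\xi_u-u/2}$. Let $\mathbb Q$ be the law under which $\xi$ has drift $1$. Up to any bounded stopping time $\tau$, its density is $M_\tau$.

**Definition 5.4.** Let $Q\in[1,\infty]$. The norm $N$ is *$Q$-flat* if for every $t>0$ there is a stopping time $\tau\le t$ such that $\mathbb Q(\tau=t)\ge1/2$ and
$$\mathbb E\,N(x\odot\mathbf M)\le2e^{t/Q}N(x)\quad\text{for all }x\in\mathbb R_+^n.\tag{8}$$
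Here $\mathbf M$ is a vector of $n$ independent copies of $M_\tau$.

**Lemma 5.5.** *If $N$ is $Q$-flat, then $T\,\mathcal R(N)\gtrsim s\,(Q\wedge L)$.*

*Proof.* Take $t=Q\wedge L$. Realize $g$ as the vector of values $\xi_t/\sqrt t$ of the $n$ Brownian motions defining $\mathbf M$. Optional stopping gives
$$\mathbb E[\xi_tM_\tau]=\mathbb E[\xi_\tau M_\tau]=\mathbb E_{\mathbb Q}[\tau]\ge t/2,\qquad\mathbb EM_\tau^2\le e^t.$$
For every $\lambda>0$,
$$\langle g,\mathbf M\rangle\le\lambda N(\mathbf M)+d(g,\lambda\mathbb B)\,\|\mathbf M\|_2 .$$
Choose $\lambda=n\sqrt t/(8eN(\mathbf 1))$, where $\mathbf 1=(1,\dots,1)$. Taking expectations and using (8),
$$\frac{n\sqrt t}2\le\frac{n\sqrt t}4+\sqrt{V(\lambda)\,ne^t}.$$
Thus $TV(\lambda)\ge ntTe^{-t}/16\ge nst/16$. Apply Lemma 5.3 with $x=\mathbf 1$, for which the first term of the minimum equals $nst/(8e)^2$. ∎

Let $(e_z)$ be the canonical basis of $\mathbb R^n$. Let $I$ be a set of $\lceil n/2\rceil$ indices with the largest values of $N(e_z)$, and put
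$$x_N=\sum_{z\in I}e_z/N(e_z).$$

**Lemma 5.6.** *Every norm satisfies $T\,\mathcal R(N)\gtrsim sL\,\big(N(x_N)/n\big)^2$.*

*Proof.* Let $w=\min_{z\in I}N(e_z)$ and $\lambda=\sqrt L/(2w)$. At least $n/2$ indices $z$ satisfy $N(e_z)\le w$. For these indices, $|v_z|\le\sqrt L/2$ for all $v\in\lambda\mathbb B$. Therefore
$$TV(\lambda)\ge T\,\frac n2\,\frac L4\,\mathbb P(|g_1|\ge\sqrt L)\gtrsim nLTe^{-L}=nsL.$$
Apply Lemma 5.3 to $x_N$, using $\|x_N\|_2^2\le n/w^2$ and $N(x_N)\le n$. ∎

The norm $\ell_p$ is $q$-flat with $\tau=t$. Indeed, Jensen's inequality gives
$$\mathbb E\|x\odot\mathbf M\|_p\le(\mathbb EM_t^p)^{1/p}\|x\|_p=e^{(p-1)t/2}\|x\|_p\le e^{t/q}\|x\|_p .$$
For this norm, $N(x_N)/n\ge n^{-1/q}/2$. Lemmas 5.5 and 5.6 therefore give the two terms of $\psi(q)$. This proves (ii) and completes the proof of Theorem 3.1. ∎

## 6. Proof of Theorem 3.2

We show that a norm which resolves all clusters must be flat. The argument iterates a one-step smoothness inequality along a martingale, in the manner of Pisier [15].

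**Lemma 6.1.** *Let $m\ge2$, and assume $Q:=\Gamma/(64\pi^{2m-2})\ge1$. If every mixture $F_{x,x'}$ has a certificate, then $N$ is $Q$-flat.*

*Proof.* Let $r$ be a random vector in $[e^{-h/2},e^{h/2}]^n$ with mean $\mathbf 1$. Let $x'$ be a positive vector at which $N$ is differentiable. Apply Lemma 4.1 with $x=x'\odot r$ and take expectations:
$$(1-\varepsilon)\,\mathbb E\,N(x'\odot r)\le\langle\nabla N(x'),x'\rangle=N(x').\tag{9}$$
Points of differentiability are dense. By continuity, $(1-\varepsilon)\,\mathbb E\,N(x'\odot r)\le N(x')$ for all $x'\in\mathbb R_+^n$.

Fix $t>0$. Define $\tau_0=0$ and
$$\tau_{i+1}=\inf\{u\ge\tau_i:|\log M_u-\log M_{\tau_i}|=h/2\}.$$
Take $k=\lceil64t/\mathfrak h\rceil$ and $\tau=\tau_k\wedge t$.

Consider $n$ independent copies of the martingale $(M_{\tau_i\wedge t})_{i\ge0}$. Their successive ratios lie in $[e^{-h/2},e^{h/2}]$ and have conditional mean $1$. Applying (9) conditionally $k$ times gives
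$$\mathbb E\,N(x\odot\mathbf M)\le(1-\varepsilon)^{-k}N(x)\le2e^{128\varepsilon t/\mathfrak h}N(x)=2e^{t/Q}N(x).$$

It remains to check that $\mathbb Q(\tau=t)\ge1/2$. Under $\mathbb Q$, the process $\log M$ is a Brownian motion with drift $1/2$. The durations $\tau_{i+1}-\tau_i$ are therefore independent and identically distributed.

During a time $\mathfrak h/32$, the drift contributes at most $h/64$. By Doob's inequality, the martingale part reaches $h/4$ in absolute value with probability at most $\mathfrak h/(2h^2)\le1/2$. So each duration is at least $\mathfrak h/32$ with probability at least $1/2$.

With probability at least $1/2$, at least half of the first $k$ durations are that long. In that case $\tau_k\ge k\mathfrak h/64\ge t$. ∎

**Lemma 6.2.** *If $N$ is $Q$-flat, then $N(x_N)\gtrsim n^{1-6/Q}$.*

*Proof.* Take $t=6\log(4n)$, so that $t\ge9$. Under $\mathbb Q$, the variable $\log M_t$ is Gaussian with mean $t/2$ and variance $t$. Hence
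$$\mathbb Q(M_t\le4n)=\mathbb P(g_1\le-\sqrt t/3)\le1/4,$$
and so $\mathbb Q(M_\tau>4n)\ge1/4$. For $z\in I$, consider the disjoint events
$$E_z=\Big\{\mathbf M_z>4n,\ \sum_{z'\ne z}\mathbf M_{z'}\le2n\Big\}.$$
On $E_z$, the triangle inequality gives $N(x_N\odot\mathbf M)\ge\mathbf M_z-2n\ge\mathbf M_z/2$. By independence and Markov's inequality,
$$\mathbb E[\mathbf M_z\mathbf 1_{E_z}]\ge\tfrac12\,\mathbb Q(M_\tau>4n)\ge\tfrac18 .$$
Summing over $I$ yields $\mathbb E\,N(x_N\odot\mathbf M)\ge n/32$. By (8), $N(x_N)\ge n(4n)^{-6/Q}/64$. ∎

We can now prove the theorem. Let $Q=\Gamma/(64\pi^{2m-2})$, so that $q_\star=2\vee(Q/6)$.

*Case 1: $Q\le12$.* Let $\rho=\max_{x\ne0}N(x)/\|x\|_2$. Then $\mathbb B$ lies in the Euclidean ball of radius $\rho$. The positive or the negative part of a maximizer gives a non-zero $x\ge0$ with $N(x)/\|x\|_2\ge\rho/2$. For $\lambda=\sqrt{n\vee L}/(2\rho)$,
$$V(\lambda)\ge\frac{n\vee L}4\,\mathbb P(\|g\|_2^2\ge n\vee L)\gtrsim(n\vee L)\,e^{-L}.$$
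Lemma 5.3 gives $nT\,\mathcal R(N)\gtrsim s(n\vee L)\gtrsim ns\,\psi(2)$.

*Case 2: $Q>12$, and some $F_{x,x'}$ has no certificate.* We have $T-m\ge T/2$ and $T\ge sL$. Under either condition for admissibility, Lemma 5.2 gives
$$nT\,\mathcal R(N)\ge nsL/2\ge ns\,\psi(q_\star)/4.$$

*Case 3: $Q>12$, and every $F_{x,x'}$ has a certificate.* By Lemma 6.1, $N$ is $Q$-flat. Lemmas 5.5, 5.6 and 6.2 give
$$T\,\mathcal R(N)\gtrsim s\big((Q\wedge L)+Ln^{-12/Q}\big)\ge s\,\psi(Q/6)=s\,\psi(q_\star).\qquad ∎$$
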